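# Learning Factorial Hidden Markov Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factorial hidden Markov model explains a time series as the noisy sum of contributions from $k$ hidden Markov chains. With $n$ states per chain there are $n^k$ joint states, so exact EM and the provable algorithms for general hidden Markov models take time exponential in $k$. To our knowledge, no polynomial-time guarantee was known for many chains with more than two states each.

We give a polynomial-time algorithm that works from a single trajectory. For $d$-dimensional outputs and slightly perturbed emissions, it learns $d^c$ independent chains with up to $d^{1-\gamma}$ states each, for any constants $c,\gamma>0$. It needs no rank or genericity condition on the transition matrices, and the Gaussian noise may have unknown covariance. Without perturbation, it runs in quasi-polynomial time whenever the emission subspaces are pairwise at a constant angle. With no separation at all, $2^{\Omega(k)}$ samples can be necessary.

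We also treat dependent chains. When the emission subspaces are linearly independent, the model can be learned in polynomial time under rank and support conditions, even if the chains are strongly correlated. It suffices that the law of each chain's next state depend only on its own current state.

## 1. Introduction

Many time series are produced by several hidden causes acting at once. The factorial hidden Markov model (FHMM) of Ghahramani and Jordan (1997) gives each cause its own Markov chain and adds up their contributions,
$$y_t=b+\sum_{i=1}^k w_i(s^i_t)+\text{Gaussian noise}.$$
It is a standard model for tasks such as speech separation (Roweis 2000) and energy disaggregation (Kolter and Jaakkola 2012). It describes $n^k$ joint states with only polynomially many parameters.

The question is whether these parameters can also be learned at polynomial cost. The learner sees only the sum. Once the chains span more than $d$ dimensions in total, no linear filter separates them, and the covariance of each chain is confounded with that of the other chains and the noise.

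Existing methods leave this question open. The exact E-step is exponential in $k$, and its variational and sampling replacements have no recovery guarantee. Spectral algorithms learn non-degenerate hidden Markov models in time polynomial in the number of hidden states (Mossel and Roch 2006, Hsu et al. 2012, Anandkumar et al. 2012), and Sharan et al. (2017) allow more states than outputs. For an FHMM, however, that number is $n^k$. Subakan et al. (2015) recover factorial emissions under shared-component and incoherence assumptions, starting from the means of the joint states.

### 1.1 This Paper

We learn the model without ever forming its joint state space. Let $V_i\subseteq\mathbb R^d$ be the span of the centered emissions of chain $i$. The simplest case is that of linearly independent $V_i$, which forces $k\le d$. We need much less.

> **Lifted Independence.** The subspaces $V_1,\dots,V_k$ are independent at order $r$ if their lifts $\operatorname{span}\{v^{\otimes r}:v\in V_i\}$ are linearly independent.

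**Independent Chains.** Under a quantitative form of this condition, cumulants of order at most $4r+2$ determine all parameters through stable linear algebra (Theorem 1). The proof shows two facts about any distribution on the vertices of a simplex. A short range of its high-order cumulants always has full rank. The same cumulants also determine the low-order ones through a *linear* system. Some separation is necessary, since chains that share one line can require exponentially many samples (Theorem 2).

**Coupled Chains.** Cumulants no longer add when the chains react to common shocks. We give a second algorithm for joint kernels that are separable in the sense of Chen and Peng (2025), or nearly so (Theorem 3). It learns every chain without estimating the coupling, which can have exponentially many parameters.

**Applications of Lifted Independence.** Smoothed emissions are independent at a constant order, even for polynomially many chains. This gives a polynomial-time algorithm (Theorem 4). Subspaces at constant pairwise angles are independent at order $O(\log k)$ (Corollary 1).

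### 1.2 Other Related Work

For binary chains, one observation follows a noisy independent component model. Goyal et al. (2014) learn overcomplete models of this kind under a non-vanishing cumulant condition, and Bhaskara et al. (2014) give a smoothed analysis of the underlying tensor decompositions. Those methods use one rank-one term per source. A chain with three or more states contributes a whole block of dependent coordinates. Independent subspace analysis (Cardoso 1998, Theis 2006) allows such blocks, but classically assumes linearly independent subspaces.

Splitting a sum of lifts into its summands is an instance of vector space decomposition (Garg et al. 2020). Chandra et al. (2024) made that method robust and applied it to subspace clustering, and Bhaskara et al. (2024) proved smoothed singular value bounds for such lifts. Lemma 4 and the bound in Appendix D are versions of their results, which we prove in the form needed here. In clustering, the lifts can be formed from points on the subspaces. We observe only noisy sums. Our contribution is to obtain the lifts from those sums and then recover each chain from its high-order cumulants alone. The latter step uses the quadratic variance function of the multinomial family (Morris 1982, Casalis 1996).

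For coupled chains we use the absorbing identity of Chen and Peng (2025) and a variant of their measure of Markov entanglement. Removing white noise through lagged covariances is classical in system identification (Van Overschee and De Moor 1996).

### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. We write $M^+$ for the pseudoinverse and $\operatorname{Proj}_U$ for the orthogonal projector onto $U$. The lift $V^{[r]}=\operatorname{span}\{v^{\otimes r}:v\in V\}$ is the space of symmetric order-$r$ tensors over $V$. For tensors $T$ and $q$, the contraction of the leading modes of $T$ with $q$ is $T\cdot q$. Running time counts arithmetic operations.

## 2. Model

The hidden state $s_t=(s_t^1,\dots,s_t^k)$ lies in $\prod_i[n_i]$, where $2\le n_i\le n$. It is a stationary ergodic Markov chain with kernel $P$, stationary law $\mu$ and mixing time $\tau$. Let $p_i$ be the law of $s_0^i$, and let $P_i(a,a')=\Pr(s_1^i=a'\mid s_0^i=a)$. The chains are *independent* if $P=P_1\otimes\cdots\otimes P_k$. In that case $\tau$ is at most $O(\log 2k)$ times the largest individual mixing time.

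The learner observes
$$y_t=b+\sum_{i=1}^kx_t^i+\xi_t\in\mathbb R^d,\qquad x_t^i=w_i(s_t^i),$$
where the $\xi_t\sim\mathcal N(0,\Gamma)$ are independent of each other and of the chains. Constants can be moved freely between $b$ and the chains, so we normalize $\mathbb E x_t^i=0$. Let $W_i$ be the matrix with columns $w_i(a)$, and let $V_i$ be its range.

**Definition 1 (Regular Model).** The model is *$\sigma$-regular* if $\|\Gamma\|\le1/\sigma$ and, for all $i$ and $a$,
$$p_i(a)\ge\sigma,\qquad \|w_i(a)\|\le1,\qquad \|W_iu\|\ge\sigma\|u\|\ \text{ whenever }\textstyle\sum_a u_a=0 .$$

The last condition says that the emissions of one chain form a non-degenerate simplex. It implies $n_i\le d+1$.

An algorithm *$(\varepsilon,\delta)$-learns* the model if, with probability at least $1-\delta$, it returns $b$, $\Gamma$ and all $w_i(a)$, $p_i(a)$, $P_i(a,a')$ within $\varepsilon\le1$, up to relabeling chains and states. It is given $k$ and the numerical parameters in the hypotheses.

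### 2.1 Local Functions

Fix one chain and drop its index. The map $z\mapsto W^\top z$ sends $V$ into the mean-zero functions of the state. Both spaces have dimension $n_i-1$, and regularity gives $\|W^\top z\|\ge\sigma\|z\|$ on $V$. Hence *every function of the state is an affine function of $x=w(s)$.* In particular,
$$\mathbf 1\{s=a\}=p(a)+\langle z_a,x\rangle,\qquad xx^\top=\Sigma+C(x),\qquad \mathbb E[x_1\mid x_0]=Ax_0. \tag{1}$$
Here $z_a\in V$, the maps $C$ and $A$ are linear on $V$, and all have norm polynomial in $d/\sigma$. The covariance $\Sigma$ has eigenvalues at least $\sigma^3$ on $V$. Combining the first and third identities gives
$$P_i(a,a')=p(a')+\langle z_{a'},Aw(a)\rangle. \tag{2}$$

Both of our algorithms follow one template.

> **Algorithm 1: Learning Local Chains**
> 1. Estimate the joint cumulants of $(y_t,y_{t+1},y_{t+2})$ up to order $4r+2$.
> 2. Find linear maps $\Pi_1,\dots,\Pi_k$ that isolate the contribution of each chain.
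> 3. Compute $\Sigma_i$, $C_i$ and $A_i$ for each chain.
> 4. Recover the states from $(\Sigma_i,C_i)$ and the transitions from Eq. (2).

## 3. Learning Independent Chains

**Definition 2 (Lifted Independence).** Subspaces $V_1,\dots,V_k$ are *$(r,\beta)$-independent* if
$$\Big\|\sum_iT_i\Big\|^2\ge\beta^2\sum_i\|T_i\|^2\qquad\text{for all }T_i\in V_i^{[r]}. \tag{3}$$

Applying Eq. (3) slice by slice shows that it then holds at every order above $r$.

**Theorem 1.** *Consider a $\sigma$-regular FHMM with independent chains whose emission subspaces are $(r,\beta)$-independent, with $r\ge2$. It can be $(\varepsilon,\delta)$-learned from one trajectory of length*
$$T=\Big(\frac{rkd}{\sigma}\Big)^{O(r)}\frac{\tau}{(\beta\delta)^{O(1)}\,\varepsilon^2}$$
*in time polynomial in $T$.*

The transition matrices enter only through $\tau$ and the lower bound on stationary probabilities. They may be singular, or all equal.

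### 3.1 An Illustrative Example

Take three binary chains in $\mathbb R^2$ that emit along $e_1$, $e_2$ and $e_1+e_2$. These lines are linearly dependent, but their second lifts are independent.

Two difficulties remain. First, a given cumulant can vanish. For a Bernoulli variable, the third vanishes at $p=1/2$ and the fourth at $p(1-p)=1/6$. Second, the covariance of $y_t$ does not reveal the variance of any chain, because $\Gamma$ is unknown.

Both are resolved by the tilted mean $g(v)=\frac{d}{dv}\log\mathbb Ee^{vx}$, whose Taylor coefficients give the cumulants. By Eq. (1), it satisfies
$$g'+g^2=\Sigma+Cg.$$
Thus each derivative of $g$ is a nonzero polynomial in $g$, and cannot vanish to high order. The equation also ties the unobserved $\Sigma$ to the observed higher coefficients.

### 3.2 Proof Sketch of Theorem 1

The full proof is in Appendix B. It uses the general tools of Appendix A.

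**Step 1: Finding the Sum of the Lifts.** Cumulants of order at least three ignore the noise and add over chains. We flatten several consecutive orders into one matrix, whose range is exactly $\sum_iV_i^{[\ell]}$.

**Step 2: Splitting the Sum.** Consider linear maps on $\sum_iV_i^{[r]}$ that keep every tensor of $\sum_iV_i^{[r+1]}$ symmetric. Such maps are scalar on each summand. Diagonalizing a random one separates the chains.

**Step 3: Recovering the Low Orders.** In high degrees, the differential equation for $g$ never multiplies two unknown coefficients together. It therefore gives a linear system for $\Sigma_i$ and $C_i$. A similar system gives $A_i$.

## 4. Necessity of Separation

Regularity alone does not give polynomial sample complexity.

**Theorem 2.** *For every $k\ge2$ there are two $\frac1{2\sqrt k}$-regular FHMMs, each with $k$ independent binary chains, $d=1$ and $\tau=1$, such that $(\frac1{10k^3},\frac13)$-learning both requires $T\ge2^k/3$.*

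*Proof.* We use moment matching, as in Wu and Yang (2020). For $\varphi\in\{0,\pi\}$, let chain $i$ emit $\pm a_i$ uniformly and independently over time, where
$$a_i^2=\frac{2+\cos((2\pi i+\varphi)/k)}{4k}.$$
Take $b=0$ and $\Gamma=1$. The largest $a_i^2$ in the two models differ by $(1-\cos(\pi/k))/(4k)\ge1/(2k^3)$. The largest $a_i$ therefore differ by at least $1/(4k^3)$, so no output is accurate for both.

For $j<k$, the sum $\sum_ia_i^{2j}$ does not depend on $\varphi$, because it sums a trigonometric polynomial of degree $j$ over $k$ equally spaced points. The two signals $X=\sum_i\pm a_i$ thus have equal cumulants, and equal moments, below order $2k$. Their odd moments vanish. Since $\sum_ia_i^2=1/2$, Khintchine's inequality gives $\mathbb EX^{2j}\le(2j-1)!!\,2^{-j}$.

Relative to $\mathcal N(0,1)$, one observation has density $\sum_m\mathbb E[X^m]\,\mathrm{He}_m/m!$. By Cauchy–Schwarz and the orthogonality of Hermite polynomials, the total variation distance between the two laws is at most
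$$\frac12\Big(\sum_{j\ge k}\frac{((2j-1)!!)^2\,4^{-j}}{(2j)!}\Big)^{1/2}\le2^{-k}.$$
Distinguishing the models with probability $2/3$ requires $T2^{-k}\ge1/3$. ∎

## 5. Learning Coupled Chains

Chen and Peng (2025) call a joint kernel *separable* if it has the form
$$P=\sum_jc_j\,P_1^{(j)}\otimes\cdots\otimes P_k^{(j)},$$
with stochastic factors and real coefficients summing to one. Their absorbing identity states that
$$P(\mathbf 1\otimes\cdots\otimes f\otimes\cdots\otimes\mathbf 1)=\mathbf 1\otimes\cdots\otimes\Big(\sum_jc_jP_i^{(j)}\Big)f\otimes\cdots\otimes\mathbf 1 ,$$
which holds because stochastic matrices fix $\mathbf 1$. Hence the following variant of their agent-wise measure vanishes for every separable kernel.

**Definition 3 (Entanglement).**
$$\mathcal E=\max_i\ \mathbb E_{s\sim\mu}\,D_{\rm TV}\big(\Pr(s_1^i\in\cdot\mid s_0=s),\ P_i(s^i,\cdot)\big).$$

**Theorem 3.** *Consider a $\sigma$-regular model with an arbitrary joint kernel. Suppose that:*

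1. *the emission subspaces are $(1,\sigma)$-independent;*
2. *every $P_i$ has smallest singular value at least $\sigma$;*
3. *under $\mu$, for all $i\ne j$, every value of $(s^i,s^j)$ has conditional probability at least $\sigma$ given the other coordinates.*

*There is an absolute constant $c_0$ such that, if $\mathcal E\le\varepsilon(\sigma\delta/kd)^{c_0}$, the model can be $(\varepsilon,\delta)$-learned from a trajectory of length $T=(kd/\sigma\delta)^{O(1)}\tau/\varepsilon^2$ in time polynomial in $T$.*

**Example 1 (Common Shocks).** At each step, a hidden fair coin selects a regime $j\in\{0,1\}$, and every chain $i$ moves according to $P_i^{(j)}$. The chains can be strongly correlated, yet $\mathcal E=0$. If all entries of these matrices are at least $\sqrt\sigma$, the third condition holds and $\tau=O(\sigma^{-1/2}\log2k)$.

### 5.1 Proof Sketch of Theorem 3

When $\mathcal E=0$, the conditional mean of the next signal is linear in the current signal, whatever the coupling. Two lagged covariances then identify the signal covariance, and with it all signal moments up to order four.

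Next we find the quadratic forms that agree with an affine function on the support of the signal. These are exactly the forms with no cross terms between chains. They make up a sum of second lifts, which we split as before. The full proof is in Appendix C.

## 6. Applications of Lifted Independence

### 6.1 Smoothed Models Are Learnable in Polynomial Time

An adversary chooses independent chains with stationary probabilities at least $\sigma$, a noise covariance of norm at most $1/\sigma$, and emission vectors of norm at most one. Each emission vector then receives an independent $\mathcal N(0,\rho^2I/d)$ perturbation, where $0<\rho\le1$. Finally the emissions are centered. The transitions are not perturbed.

**Theorem 4.** *Fix $c\ge1$ and $\gamma\in(0,1)$. Let $d$ be sufficiently large, $k\le d^c$ and $n\le d^{1-\gamma}$. With probability $1-\exp(-d^{\Omega(1)})$ over the perturbation, the model can be $(\varepsilon,\delta)$-learned from one trajectory, with time and samples polynomial in $d,\tau,1/\rho,1/\sigma,1/\varepsilon,1/\delta$. The degree depends only on $c$ and $\gamma$.*

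The joint chain may thus have $\exp(\mathrm{poly}(d))$ states. Appendix D proves lifted independence at order $r=\lceil(c+1)/\gamma\rceil$.

### 6.2 Pairwise Separated Models

**Corollary 1.** *Consider a $\sigma$-regular FHMM with independent chains. Suppose $|\langle u,v\rangle|\le\theta$ for all unit vectors $u\in V_i$ and $v\in V_j$ with $i\ne j$, where $0<\theta<1$. Then Theorem 1 applies with $\beta^2=1/2$ and $r=\max\{2,\lceil\log(2k)/\log(1/\theta)\rceil\}$.*

*Proof.* We have $\|\operatorname{Proj}_{V_i}^{\otimes r}\operatorname{Proj}_{V_j}^{\otimes r}\|\le\theta^r$. Hence $\|\sum_iT_i\|^2\ge(1-k\theta^r)\sum_i\|T_i\|^2$. ∎

For constant $\theta$, the cost is $(kd/\sigma)^{O(\log 2k)}\,\mathrm{poly}(\tau,1/\varepsilon,1/\delta)$.

## 7. Conclusion

Factorial hidden Markov models with smoothed emissions can be learned in polynomial time, even when the chains far outnumber the output dimensions. For linearly independent emission subspaces, separable dynamics can replace independence of the chains.

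Our results assume Gaussian noise and affinely independent emissions within each chain, and we have not optimized the exponents. Learning coupled chains in the overcomplete regime remains open.

## Appendix A. Stable Linear Algebra

Put $\Lambda=rkd/\sigma$ and $N=\Lambda^r/(\beta\delta)$. We write $X\lesssim Y$ for $X\le\Lambda^{O(r)}Y$.

A computation is *stable* if, given inputs with error $\eta\le N^{-c}$ for a sufficiently large absolute constant $c$, it returns its output with error $N^{O(1)}\eta$ in time $\mathrm{poly}(N,1/\eta)$. A composition of a bounded number of stable computations is stable. We use three standard facts.

- **(F1)** Sums, products and contractions of arrays of size and norm $N^{O(1)}$ are stable.
- **(F2)** Suppose a matrix has size and norm $N^{O(1)}$, and its nonzero singular values are at least $N^{-O(1)}$. Then its pseudoinverse and the projectors onto its range and kernel can be computed stably. One truncates the singular value decomposition and applies the perturbation bounds of Weyl and Wedin (Stewart and Sun 1990).
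- **(F3)** For $j=O(r)$, a linear map $L$ on $V^{[j]}$ satisfies $\|L\|\lesssim\max_{v\in V,\|v\|=1}\|Lv^{\otimes j}\|$. Indeed, polarization loses a factor $j^j/j!$, and expanding in a basis loses $d^{j/2}$.

An orthonormal basis of a stably computed subspace is close to an orthonormal basis of the true subspace. We may therefore work in coordinates on such subspaces.

**Lemma 1 (Estimation).** *With probability at least $1-\delta/2$, a trajectory of length $\Lambda^{O(r)}\tau/(\delta\eta^2)$ gives all joint cumulants of $(y_0,y_1,y_2)$ of order at most $4r+2$ within $\eta\le1$.*

*Proof.* Use the cumulants of the empirical distribution of triples. Their errors do not depend on $b$, so assume $b=0$.

Let $f_t$ be a monomial of degree at most $4r+2$ in $(y_t,y_{t+1},y_{t+2})$. Its second moment is $\lesssim1$, and so is the absolute value of its conditional mean given any hidden path. For $t\ge3$, the variables $f_0$ and $f_t$ involve disjoint noise terms. Mixing therefore gives
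$$|\operatorname{Cov}(f_0,f_t)|\lesssim2^{-\lfloor(t-2)/\tau\rfloor}.$$
The empirical mean has variance $\lesssim\tau/T$. Apply Chebyshev's inequality and a union bound over the $\Lambda^{O(r)}$ monomials. Moments of order $j\le4r+2$ are at most $\Lambda^{O(j)}$, so the moment–cumulant formula amplifies errors by at most $\Lambda^{O(r)}$. ∎

The next lemma is the usual simultaneous diagonalization argument (Leurgans et al. 1993).

**Lemma 2 (Idempotents).** *Let $E_1,\dots,E_m$ be nonzero matrices of size and norm $N^{O(1)}$, with $E_i^2=E_i$ and $E_iE_j=0$ for $i\ne j$. They can be computed stably, up to order, from the projector onto their linear span, with failure probability at most $\delta/(4k)$.*

*Proof.* Project a standard Gaussian matrix onto the span, obtaining $Y=\sum_i\lambda_iE_i$. The covariance of $\lambda$ is the inverse of the Gram matrix of the $E_i$, so its eigenvalues are at least $N^{-O(1)}$. With the stated probability, the Gaussian matrix has norm $N^{O(1)}$ and the numbers $0,\lambda_1,\dots,\lambda_m$ are separated by some $\Delta=N^{-O(1)}$.

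The resolvent
$$(\zeta-Y)^{-1}=\sum_i\frac{E_i}{\zeta-\lambda_i}+\frac{I-\sum_iE_i}{\zeta}$$
has norm $N^{O(1)}$ at distance at least $\Delta/10$ from these numbers. The eigenvalues of the perturbed $Y$ therefore form distinguishable clusters around them. Now $E_i$ is the contour integral of the resolvent, divided by $2\pi\mathrm i$, over a circle of radius $\Delta/3$ centered in the cluster at $\lambda_i$. The resolvent identity shows that this integral is stable. ∎

**Lemma 3 (Reading Off a Chain).** *The parameters $w_i,p_i,P_i$ can be computed stably from $V_i,\Sigma_i,C_i,A_i$, with failure probability at most $\delta/(4k)$.*

*Proof.* Drop the index. Identify the function $f=c+\langle z,x\rangle$ with $(c,z)\in\mathbb R\oplus V$. By Eq. (1), $\Sigma$ and $C$ determine the matrix $M_f$ of multiplication by $f$. Since $M_f1=f$, the map $f\mapsto M_f$ has singular values at least one. Its range is thus stably computable by (F2).

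This range is spanned by the operators of multiplication by state indicators,
$$E_a=\binom{p(a)}{z_a}\begin{pmatrix}1&w(a)^\top\end{pmatrix}.$$
Lemma 2 recovers them. The first row and column of $E_a$ give $p(a)$, $w(a)$ and $z_a$. Then Eq. (2) gives the transitions. ∎

For $(r,\beta)$-independent nonzero subspaces $U_1,\dots,U_k$, let $\mathcal U_j=\sum_iU_i^{[j]}$. Define $\Pi_i$ to be the identity on $U_i^{[r]}$, and zero on the other lifts and on $\mathcal U_r^\perp$. Then $\|\Pi_i\|\le1/\beta$.

**Lemma 4 (Splitting).** *For any $r\ge1$, the maps $\Pi_i$ and the subspaces $U_i$ can be computed stably from the projectors $O_r,O_{r+1}$ onto $\mathcal U_r,\mathcal U_{r+1}$, with failure probability at most $\delta/(4k)$.*

*Proof.* Let $\mathrm{Sym}$ denote symmetrization. On $d^r\times d^r$ matrices, define
$$\mathcal L(Y)=\big(Y-O_rYO_r,\ \ (I-\mathrm{Sym})(Y\otimes I)O_{r+1}\big).$$
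Each $\Pi_i$ lies in the kernel. We show that if $\|\mathcal L(Y)\|_F=\eta$, then $Y$ is at distance $\lesssim\eta/\beta$ from their span.

Take a unit vector $v\in U_i$. The tensor $(Yv^{\otimes r})\otimes v$ is within $\eta$ of a symmetric tensor. Swapping mode $j\le r$ with the last mode therefore moves it by at most $2\eta$. Applying $I-vv^\top$ in mode $j$ annihilates the swapped tensor, so it leaves at most $2\eta$ of $Yv^{\otimes r}$. Summing over $j$ gives
$$\|Yv^{\otimes r}-\lambda(v)v^{\otimes r}\|\le2r\eta,\qquad\lambda(v)=\langle v^{\otimes r},Yv^{\otimes r}\rangle. \tag{4}$$

Next, $\lambda$ is nearly constant on the unit sphere of $U_i$. This is immediate if $U_i$ is a line. Otherwise take orthonormal $u,u'\in U_i$ and put $v_\theta=u\cos\theta+u'\sin\theta$. Pair Eq. (4) bilinearly with $(u+\mathrm iu')^{\otimes r}$. This shows that $\lambda(v_\theta)e^{\mathrm ir\theta}$ is uniformly within $2^{r/2+1}r\eta$ of a trigonometric polynomial of degree at most $r$.

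Consequently every Fourier coefficient of $\lambda(v_\theta)$ at a positive frequency is $\lesssim\eta$. This function is real and has degree at most $2r$, so it varies by $\lesssim\eta$. Any two unit vectors of $U_i$ lie on such a circle.

By (F3), there are now scalars $\lambda_i$ such that $Y-\lambda_iI$ has norm $\lesssim\eta$ on $U_i^{[r]}$. Since $\sum_i\Pi_i=O_r$ and $\|Y-YO_r\|\le\eta$, we obtain
$$\Big\|Y-\sum_i\lambda_i\Pi_i\Big\|_F\lesssim\eta/\beta .$$

Thus (F2) gives $\ker\mathcal L=\operatorname{span}\{\Pi_i\}$, and Lemma 2 gives the $\Pi_i$. Nonzero singular values of an idempotent are at least one, so (F2) also gives the projector onto $U_i^{[r]}$. By orthogonal invariance, its partial trace over $r-1$ modes is $\operatorname{Proj}_{U_i}$ times $\dim U_i^{[r]}/\dim U_i\ge1$. This yields $U_i$. ∎

## Appendix B. Proof of Theorem 1

We begin with two lemmas about one regular chain, whose index we drop. For $v\in V$, put
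$$Z(v)=\mathbb Ee^{\langle v,x\rangle},\qquad K=\log Z,\qquad \nu_a(v)=\frac{p(a)e^{\langle v,w(a)\rangle}}{Z(v)},\qquad g=\nabla K=\sum_a\nu_aw(a).$$
The cumulant tensors are $\kappa_m=\nabla^mK(0)$.

**Lemma 5 (Consecutive Cumulants Have Full Rank).** *For $\ell\in\{r,r+1\}$ and $q\in V^{[\ell]}$,*
$$\|q\|\lesssim\sum_{m=r}^{\ell+2r}\|\kappa_{\ell+m}\cdot q\|.$$

*Proof.* Call the sum $\eta$ and put $j=\ell+r$. By (F3), there is a unit vector $z\in V$ with $\|q\|\lesssim|\langle q,z^{\otimes\ell}\rangle|$. Define
$$F(v)=\langle q\otimes z^{\otimes r},\nabla^jK(v)\rangle .$$
Its Taylor polynomial $F_{\le j}$ of degree $j$ involves only the contractions $\kappa_{\ell+m}\cdot q$ with $r\le m\le r+j$. Hence $|F_{\le j}|\le\eta$ on the complex unit ball.

The tensor $\nabla^jK(v)$ is the $j$th cumulant of $x$ under the law $\nu(v)$. By Section 2.1, every moment under this law is an affine function of $g(v)$. In the moment–cumulant formula, only the partition into singletons has $j$ factors. Therefore $F(v)=R(g(v))$ for a polynomial $R$ of degree at most $j$, whose degree-$j$ part is
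$$(-1)^{j-1}(j-1)!\,\langle q,g^{\otimes\ell}\rangle\langle z,g\rangle^r .$$

We invert $g$ along the line through $z$. Set
$$v(t)=\sum_a\log\Big(1+\frac{t\langle z_a,z\rangle}{p(a)}\Big)z_a .$$
For some $t_0=\Lambda^{-O(1)}$, this function is analytic and has norm at most one on the disc $|t|\le t_0$. Eq. (1) gives $\nu_a(v(t))=p(a)+t\langle z_a,z\rangle$, and so $g(v(t))=tz$.

Since $v(0)=0$, the functions $R(tz)=F(v(t))$ and $F_{\le j}(v(t))$ have the same coefficient of $t^j$. Cauchy's estimate now gives
$$(j-1)!\,|\langle q,z^{\otimes\ell}\rangle|\le\eta\,t_0^{-j}.\qquad∎$$

For a power series $F$ on $V$, let $\|F\|_{\le J}$ be the sum of the absolute values of its coefficients of degree at most $J$, in an orthonormal basis. This seminorm is submultiplicative.

**Lemma 6 (Independence over Polynomials).** *Let $G_a$ be polynomials on $V$ of degree at most $D\le2r$, and let $F=\sum_a\nu_aG_a$. Then $\|G_a\|_{\le D}\lesssim\|F\|_{\le2D+1}$ for every $a$.*

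*Proof.* Fix $a$, and let $\partial$ be the derivative in direction $z_a$. By Eq. (1),
$$(\partial+p(a))\big(e^{\langle v,w(a')\rangle}G\big)=e^{\langle v,w(a')\rangle}\big(\partial+\mathbf 1\{a'=a\}\big)G .$$
Since $\partial^{D+1}G_{a'}=0$, it follows that
$$(1+\partial)^{D+1}G_a=p(a)^{-1}e^{-\langle v,w(a)\rangle}(\partial+p(a))^{D+1}(ZF).$$
Up to degree $D$, the right side depends only on the coefficients of $F$ up to degree $2D+1$. Each derivative costs a factor $\Lambda^{O(1)}$, and each of the two multiplications costs $\Lambda^{O(r)}$. Finally, on polynomials of degree at most $D$, the inverse of $(1+\partial)^{D+1}$ is $\sum_{j\le D}\binom{-D-1}{j}\partial^j$. This operator has norm $\lesssim1$. ∎

We apply Lemma 6 entrywise to vector-valued and matrix-valued polynomials.

**Step 1: Find the Sum of the Lifts.** For $m\ge3$, Gaussian cumulants vanish, so independence gives
$$\kappa_m(y_0)=\sum_i\kappa_m^i,\qquad \kappa_m^i\in V_i^{[m]}.$$
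Fix $\ell\in\{r,r+1\}$. Flatten $\kappa_{\ell+m}(y_0)$ into a $d^\ell\times d^m$ matrix for each $m=r,\dots,\ell+2r$, and concatenate these matrices into $H$. The largest order used is $4r+2$. The range of $H$ lies in $\mathcal V_\ell=\sum_iV_i^{[\ell]}$.

Take $q=\sum_iq_i\in\mathcal V_\ell$ with $q_i\in V_i^{[\ell]}$. Let $\bar q_i$ be the orthogonal projection of $q$ onto $V_i^{[\ell]}$. From $\|q\|^2=\sum_i\langle\bar q_i,q_i\rangle$, Cauchy–Schwarz and Eq. (3), we get
$$\sum_i\|\bar q_i\|^2\ge\beta^2\|q\|^2. \tag{5}$$
Moreover, $\kappa^i_{\ell+m}\cdot q=\kappa^i_{\ell+m}\cdot\bar q_i$ lies in $V_i^{[m]}$. Applying Eq. (3), Lemma 5 and Eq. (5) in turn gives
$$\|H^\top q\|^2\ge\beta^2\sum_{i,m}\|\kappa^i_{\ell+m}\cdot\bar q_i\|^2\gtrsim\beta^4\|q\|^2 .$$
So the range of $H$ equals $\mathcal V_\ell$, and (F2) computes it stably.

**Step 2: Isolate Each Chain.** Lemma 4 gives $V_i$ and $\Pi_i$. Applying $\Pi_i$ to the first $r$ modes of $\kappa_m(y_0)$ gives $\kappa_m^i$ for $r+1\le m\le4r+2$. In the same way, we obtain the joint cumulant of $j$ copies of $x_0^i$ and one copy of $x_1^i$, for $r\le j\le2r-1$. All these orders are at least three. We now fix a chain and drop its index.

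**Step 3: Recover $\Sigma$ and $C$.** Taking the expectation of $xx^\top=\Sigma+C(x)$ under $\nu(v)$ gives
$$\nabla g+gg^\top=\Sigma+C(g). \tag{6}$$
The degree-$j$ part of $g$ is $g_j(v)=\kappa_{j+1}\cdot v^{\otimes j}/j!$. Write $g=h+\hat g$, where $h=g_1+\dots+g_{r-1}$. Step 2 provides $\hat g$ up to degree $4r+1$.

The terms $\nabla h$, $hh^\top$, $\Sigma$ and $C(h)$ have degree at most $2r-2$. In degrees $2r-1,\dots,4r-3$, Eq. (6) therefore reads
$$h\hat g^\top+\hat gh^\top-C(\hat g)=-\nabla\hat g-\hat g\hat g^\top. \tag{7}$$
This is a linear system with known coefficients. Its unknowns are a polynomial map $h$ of degree less than $r$ with $h(0)=0$, and a linear map $C$.

To bound its smallest singular value, suppose that a pair $(h',C')$ makes the left side have norm $\eta$ in these degrees. Replacing $\hat g$ by $g$ does not change those coefficients. Let $B$ be the Taylor polynomial of degree $2r-2$ of $h'g^\top+gh'^\top-C'(g)$. Then
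$$h'g^\top+gh'^\top-C'(g)-B=\sum_a\nu_aG_a,$$
where
$$G_a=h'w(a)^\top+w(a)h'^\top-C'(w(a))-B .$$
Lemma 6 with $D=2r-2$ shows that every $G_a$ is $\lesssim\eta$. We draw three consequences.

- Since $\sum_ap(a)G_a=-B$, the polynomial $B$ is $\lesssim\eta$.
- Evaluating at $v=0$ gives $\|C'(w(a))\|\lesssim\eta$ for all $a$. Regularity then gives $\|C'\|\lesssim\eta$.
- Hence $h'w(a)^\top+w(a)h'^\top$ is $\lesssim\eta$. Some $w(a)$ has norm at least $\sigma/2$, and $\|uw^\top+wu^\top\|_F\ge\|u\|\|w\|$ for all vectors $u,w$. So $h'$ is $\lesssim\eta$.

Thus Eq. (7) has a unique solution, which (F2) computes stably. It contains $C$ and $g_1(v)=\Sigma v$.

**Step 4: Recover $A$.** A joint cumulant with one copy of $x_1$ involves that copy only through moments $\mathbb E[f(x_0)x_1]$. We may therefore replace $x_1$ by $Ax_0$. So Step 2 provides $Ag_j$ for $r\le j\le2r-1$, which is a linear system for $A$.

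Suppose $A'g$ has norm $\eta$ in these degrees, and let $B$ be its Taylor polynomial of degree $r-1$. Apply Lemma 6 with $D=r-1$ and $G_a=A'w(a)-B$. Every $G_a$ is $\lesssim\eta$. Averaging with weights $p(a)$ bounds $B$, and regularity gives $\|A'\|\lesssim\eta$. Hence (F2) computes $A$ stably.

**Step 5: Assemble the Estimates.** Lemma 3 gives $w_i$, $p_i$ and $P_i$. Also $b=\mathbb Ey_0$ and $\Gamma=\operatorname{Cov}(y_0)-\sum_i\Sigma_i$.

Each output is obtained by a bounded number of stable steps, so cumulant error $\eta=\varepsilon N^{-O(1)}$ suffices. Lemma 1 achieves it with the stated $T$. Lemma 2 is called $k+1$ times, so the total failure probability is at most $\delta$. ∎

## Appendix C. Proof of Theorem 3

We use Appendix A with $r=1$ and $\beta=\sigma/\sqrt k$. Let $x_t=\sum_ix_t^i$, $V=\bigoplus_iV_i$ and $S=\operatorname{Cov}(x_0)$. Let $\Pi_i$ be the maps associated with the $V_i$, so that $\Pi_ix_t=x_t^i$ and $\|\Pi_i\|\le1/\sigma$. Let the columns of $B_i$ be an orthonormal basis of the sum-zero vectors in $\mathbb R^{n_i}$.

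**Step 1: Remove the Noise.** Put $A=\sum_iA_i\Pi_i$. We have $A_iW_i=W_iP_i^\top$, and $P_i^\top$ preserves sum-zero vectors. Regularity and the second condition give $\|A_i^{-1}\|\le\sqrt{n_i}/\sigma^2$. Thus $A$ and its inverse $\sum_iA_i^{-1}\Pi_i$ on $V$ both have norm $\lesssim1$.

Given all the other coordinates, every value of $s^i$ has probability at least $\sigma$. Hence for $u\in V$ and every $i$,
$$u^\top Su\ge\sigma\|(W_iB_i)^\top u\|^2\ge\sigma^3\|\operatorname{Proj}_{V_i}u\|^2 .$$
Eq. (5), whose proof also applies at order one, shows that the eigenvalues of $S$ on $V$ are $\gtrsim1$.

By Definition 3, $\mathbb E\big\|\mathbb E[x_1\mid s_0]-Ax_0\big\|\le2k\mathcal E$. For $j=1,2$, let $R_j=\operatorname{Cov}(y_j,y_0)=\mathbb E[x_jx_0^\top]$. Since $\|x_0\|\le k$, the Markov property and stationarity give
$$\|R_1-AS\|\le2k^2\mathcal E,\qquad\|R_2-AR_1\|\le2k^2\mathcal E .$$
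So $R_1$ and $R_2$ approximate $AS$ and $A^2S$ with error $\lesssim\mathcal E$, which we treat as input error. The range of $AS$ is $V$, and
$$S=(AS)(A^2S)^+(AS).$$
Therefore (F1) and (F2) give $V$ and $S$ stably. The third and fourth cumulants of $x_0$ equal those of $y_0$, so we have all moments of $x=x_0$ up to order four.

**Step 2: Find the Forms without Cross Terms.** Let $U_i$ be the range of $\Pi_i^\top$. It consists of the vectors in $V$ orthogonal to every $V_j$ with $j\ne i$. The $U_i$ span $V$ and are $(1,\beta)$-independent, and their associated maps are the $\Pi_i^\top$.

For a symmetric matrix $M\in V^{[2]}$, define
$$Q(M)=\min_{f\text{ affine}}\mathbb E\big(x^\top Mx-f(x)\big)^2=\operatorname{Var}(x^\top Mx)-m^\top S^+m,$$
where $m=\mathbb E[(x^\top Mx)\,x]$. This is a positive semidefinite quadratic form, stably computable from Step 1. If $M\in U_i^{[2]}$, then $x^\top Mx$ is a function of $s^i$, and hence is affine in $\Pi_ix$. So $Q$ vanishes on $\mathcal U_2=\sum_iU_i^{[2]}$.

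Conversely, fix $i\ne j$ and condition on the other coordinates. As a function of $(s^i,s^j)=(a,a')$, any residual $x^\top Mx-f(x)$ has the form
$$\Psi(a,a')=2w_i(a)^\top Mw_j(a')+\psi(a)+\psi'(a').$$
By the third condition, its conditional mean square is at least $\sigma\|\Psi\|_F^2$. Multiplying by $B_i^\top$ on the left and $B_j$ on the right removes the last two terms. Therefore
$$Q(M)\ge4\sigma\|(W_iB_i)^\top M(W_jB_j)\|_F^2\ge4\sigma^9\|\Pi_i^\top M\Pi_j\|_F^2 .$$
Now $M=\sum_{i,j}\Pi_i^\top M\Pi_j$, and the terms with $i=j$ lie in $\mathcal U_2$. It follows that $\operatorname{dist}(M,\mathcal U_2)^2\lesssim Q(M)$. Thus $\ker Q=\mathcal U_2$, and (F2) computes it stably.

**Step 3: Assemble the Estimates.** Apply Lemma 4 to $\mathcal U_1=V$ and $\mathcal U_2$ to obtain the $\Pi_i^\top$. These give the $\Pi_i$ and their ranges $V_i$. Then
$$\Sigma_i=\Pi_iS\Pi_i^\top,\qquad C_i(z)=\big(\Pi_i^{\otimes3}\kappa_3(y_0)\big)\cdot\Sigma_i^+z,\qquad A_i=\Pi_i(AS)\Pi_i^\top\Sigma_i^+ .$$
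The middle identity follows by multiplying $x^i(x^i)^\top=\Sigma_i+C_i(x^i)$ by $\langle\Sigma_i^+z,x^i\rangle$ and taking expectations. Lemma 3 recovers each chain. Finally, $b=\mathbb Ey_0$ and $\Gamma=\operatorname{Cov}(y_0)-S$.

With cumulant error $\eta$, the output error is $N^{O(1)}(\eta+\mathcal E)$. Lemma 1 and a sufficiently large $c_0$ complete the proof. ∎

## Appendix D. Proof of Theorem 4

Let $r=\lceil(c+1)/\gamma\rceil$. Constants in this appendix may depend on $c$ and $\gamma$. We use two published bounds.

- (Davidson and Szarek 2001) For $m\le q$, the singular values of a standard Gaussian $q\times m$ matrix lie within $\sqrt m+t$ of $\sqrt q$, with probability at least $1-2e^{-t^2/2}$.
- (Tropp 2012) Let $X_l$ be fixed $d_1\times d_2$ matrices and let $\zeta_l$ be independent standard Gaussians. With probability at least $1-(d_1+d_2)e^{-\lambda/2}$,
$$\Big\|\sum_l\zeta_lX_l\Big\|^2\le\lambda\max\Big\{\Big\|\sum_lX_lX_l^\top\Big\|,\ \Big\|\sum_lX_l^\top X_l\Big\|\Big\}.$$

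**Step 1: Project Away the Adversary.** Fix $i$ and condition on the perturbations of the other chains. Let $\bar W$ be the adversary's emission matrix for chain $i$, and let $B_i$ be as in Appendix C. Centering does not change $W_iB_i$. So $V_i$ is the range of
$$M=W_iB_i=\bar WB_i+\frac\rho{\sqrt d}G,$$
where $G$ is standard Gaussian.

Put $q=\lfloor(d-n)/r\rfloor$. Choose $q\times d$ matrices $J_1,\dots,J_r$ whose rows are jointly orthonormal and orthogonal to the range of $\bar WB_i$. Then $J_jM=(\rho/\sqrt d)G_j$ for independent standard Gaussian matrices $G_j$.

With probability $1-e^{-\Omega(d)}$, all singular values of all $G_j$ lie in $[\sqrt q/2,\,2\sqrt q]$, and every perturbed emission of chain $i$ has norm at most $3$. On this event, $\|M\|\le3\sqrt n$ and the smallest singular value of $M$ is $\Omega(\rho)$.

**Step 2: Avoid the Other Lifts.** Let $J=J_1\otimes\cdots\otimes J_r$, and let $L_r$ be the projector onto $J\big(\sum_{i'\ne i}V_{i'}^{[r]}\big)$. This matrix is fixed by the conditioning, and $\|L_r\|_F^2\le kn^r$.

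Given a matrix $L_j$ acting on $(\mathbb R^q)^{\otimes j}$, define blocks by $L_{j,a}u=L_j(u\otimes e_a)$. Stack them vertically to form $L_{j-1}$. This preserves the Frobenius norm and multiplies the squared operator norm by at most $q$. Hence $\|L_j\|^2\le q^{r-j}$ and $\|L_0\|^2\le kn^r$.

Write $\mathbf G_j=G_1\otimes\cdots\otimes G_j$, with $\mathbf G_0=1$. Conditionally on $G_1,\dots,G_{j-1}$,
$$L_j\mathbf G_j=\sum_{a,l}G_j(a,l)\,(L_{j,a}\mathbf G_{j-1})\otimes e_l^\top$$
is a matrix Gaussian series. Its two variance terms are at most $n\|L_j\|^2\|\mathbf G_{j-1}\|^2$ and $\|L_{j-1}\mathbf G_{j-1}\|^2$. On the event of Step 1, the first is at most $n(4q)^{r-1}$.

Apply Tropp's bound for $j=1,\dots,r$ with $\lambda=d^{\gamma/(2r)}$. All dimensions are at most $d^{2r}$, and $kn^r\le d^{r-1}$ by the choice of $r$. With probability $1-\exp(-d^{\Omega(1)})$, we therefore have
$$\|L_r\mathbf G_r\|^2\le\lambda^r\max\{kn^r,\ n(4q)^{r-1}\}=O(d^{r-\gamma/2})\le\tfrac12(q/4)^r .$$

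**Step 3: Conclude.** Since $\|\mathbf G_ru\|^2\ge(q/4)^r\|u\|^2$, Step 2 gives
$$\|(I-L_r)\mathbf G_ru\|^2\ge\tfrac12(q/4)^r\|u\|^2\qquad\text{for every }u .$$
Take tensors $T_{i'}\in V_{i'}^{[r]}$ for all $i'$, and write $T_i=M^{\otimes r}u$. The map $(I-L_r)J$ has norm at most one and annihilates $T_{i'}$ for $i'\ne i$. Hence
$$\Big\|\sum_{i'}T_{i'}\Big\|\ge\Big(\frac\rho{\sqrt d}\Big)^r\|(I-L_r)\mathbf G_ru\|\ge\Omega\big((\rho/\sqrt n)^r\big)\,\|T_i\| .$$

A union bound over $i$ gives $(r,\beta)$-independence with $\beta=\Omega\big((\rho/\sqrt n)^r/\sqrt k\big)$. By Step 1, dividing the observations by $6$ makes the centered model $\Omega(\min\{\sigma,\rho\})$-regular. Theorem 1 now applies. ∎
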